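\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asm}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pj}{\mathbb P}
\newcommand{\ep}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\ga}{\gamma}
\newcommand{\ph}{\varphi}
\newcommand{\nb}{\nabla}
\newcommand{\CP}{C_{\mathrm P}}
\newcommand{\CLS}{C_{\mathrm{LS}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\title{From concentration to isoperimetry\\ for general data distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence theory for score-based generative models avoids functional inequalities because realistic data should not satisfy them. We ask how far an arbitrary distribution is from satisfying one. We show that for Gaussian-smoothed distributions, concentration of measure implies isoperimetry, with no convexity assumption and no dependence on the dimension. If all $1$-Lipschitz functions of the data are $s$-subgaussian, then noise of any level $\si>s$ produces a log-Sobolev inequality with constant $O(\si^4/(\si-s)^2)$. The threshold and the constant are sharp. At any smaller noise level, concentration at a single probability level $\ep$ gives a Poincar\'e constant polynomial in $s/\si$ once $2\ep$ of the mass is moved. For arbitrary bounded data, one data-independent perturbation of mass $\ep$ yields smoothness, Poincar\'e and log-Sobolev constants that are simultaneously optimal. As a consequence, plain Langevin Monte Carlo with one time-independent, $L^2$-accurate score estimate approximately samples any bounded distribution in polynomially many steps.
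\end{abstract}

\section{Introduction}

The first polynomial guarantee for score-based generative modeling under $L^2$ score error assumed smooth data satisfying a log-Sobolev inequality \cite{LLT22}. Data with several modes or low-dimensional support violate these assumptions. Lee, Lu and Tan \cite{LLT23} and Chen et al.\ \cite{CCL+23} removed them, and much sharper rates have followed \cite{BDDD24,CCDR26}. The usual interpretation is that diffusion models reach a class of distributions far larger than the class available to Langevin dynamics.

One step in \cite{LLT23} invites a closer look. Its Lemma~5.2 deletes a small amount of mass, cuts the remaining data into pieces of diameter about the noise level, and applies a log-Sobolev inequality to each smoothed piece. The result is a log-Sobolev inequality with an additive defect, of order $d\ln(R/\si)$ for data of radius $R$ in $\R^d$. In this work we study when the defect can be removed altogether.

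\subsection{Problem setting}

Let $X\sim P$ be the data and $Z\sim\ga:=N(0,I_d)$ independent noise. The forward process of a denoising diffusion model has marginals
\[
P_t=\operatorname{Law}(m_tX+\si_tZ),\qquad m_t=e^{-t/2},\quad \si_t^2=1-e^{-t}.
\]
Up to dilation, $P_t$ is $P*\ga_\si$, where $\ga_\si=N(0,\si^2I_d)$ and $\si^2=e^t-1$. Our question is the following.
\begin{quote}
How much noise must be added to an arbitrary $P$, or how much of its mass must be moved, before it satisfies a functional inequality with a good constant?
\end{quote}
Functional inequalities imply that Lipschitz functions concentrate, so concentration is necessary. In general it is far from sufficient: it is unaffected by narrow gaps in the support, while one such gap rules out a Poincar\'e inequality.

\subsection{Prior work on functional inequalities}

\paragraph{Gaussian convolutions.} Log-Sobolev inequalities for $P*\ga_\si$ were studied in \cite{Zim13,WW16,BGMZ18}. For $P$ supported in a ball of radius $R$, Chen, Chewi and Niles-Weed \cite{CCN21} obtained the dimension-free constant $(R^2+\si^2)e^{O(R^2/\si^2)}$. The lemma of \cite{LLT23} rests on their work. They also treat subgaussian $P$, in terms of an exponential moment of $|X-X'|^2$ for an independent copy $X'$. These results measure the Euclidean size of the data, which can exceed its concentration scale by a factor $\sqrt d$. Block et al.\ \cite{BJPR22} showed in dimension one that the inequality can fail when $\si$ is below the subgaussian constant.

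\paragraph{Concentration and isoperimetry.} E.~Milman \cite{Mil09,Mil10} proved that concentration implies isoperimetry under a lower bound on curvature, for example for log-concave measures. See also \cite{GRS11,Led11}. Gaussian mixtures admit no such bound. The Hessian of their potential is bounded from above, by $\si^{-2}$, and can be arbitrarily negative.

\paragraph{Tempering.} Joint Markov chains on the position and the temperature mix rapidly for certain mixtures \cite{GLR18,QR24}. Diffusion samplers without a noise-level input are analyzed in \cite{KPCS26} for data of low intrinsic dimension.

\subsection{Our contributions}

Our main results show that Gaussian smoothing can replace the curvature assumption in Milman's theory. Theorem~\ref{t:lsi} gives a sharp converse to Herbst's argument, and replaces the radius in \cite{CCN21} by the concentration scale. Theorem~\ref{t:poin} treats every noise level, under a much weaker form of concentration. To our knowledge these are the first results of this kind for Gaussian mixtures.

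For bounded data with no concentration at all, Theorems~\ref{t:reg} and~\ref{t:lower} determine the best constants attainable by moving mass $\ep$. Theorem~\ref{t:lmc} then shows that a sequence of score functions is not needed for a polynomial guarantee on general data.

There are two limitations. We do not know whether the power of $s/\si$ in Theorem~\ref{t:poin}(b) is optimal, and its proof is not constructive. The step count in Theorem~\ref{t:lmc} is a much larger polynomial than those known for diffusion samplers.

\section{Main results}

We write $\CP$ and $\CLS$ for Poincar\'e and log-Sobolev constants, $\mu^+$ for boundary measure, and $I$ for the Gaussian isoperimetric profile. These are defined in Section~\ref{s:overview}. The letters $c,C$ denote positive universal constants, and $A^s=\{x:\operatorname{dist}(x,A)<s\}$. Each theorem uses one of the following assumptions.

\begin{asm}[Gaussian concentration]\label{a:gauss}
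Every $1$-Lipschitz $a:\R^d\to\R$ is $P$-integrable and satisfies $\E e^{\lambda(a(X)-\E a(X))}\le e^{\lambda^2s^2/2}$ for all $\lambda\in\R$.
\end{asm}

\begin{asm}[Concentration at one level]\label{a:weak}
Every Borel set with $P(A)\ge\ep$ satisfies $P(A^s)\ge1-\ep$. Here $0<\ep<1/10$.
\end{asm}

\begin{asm}[Bounded support]\label{a:bd}
$P$ is supported in the centered ball of radius $R$, where $R\ge\sqrt d$.
\end{asm}

The first two assumptions allow atoms and disconnected supports. For example, Assumption~\ref{a:gauss} holds with $s=L+r$ if $X$ is almost surely within distance $r$ of an $L$-Lipschitz function of a standard Gaussian vector, in any dimension. Every distribution satisfies Assumption~\ref{a:weak} for some finite $s$.

\begin{thm}[Concentration implies Gaussian isoperimetry]\label{t:lsi}
Suppose Assumption~\ref{a:gauss} holds and $\si>s$. Then $\mu=P*\ga_\si$ satisfies
\[
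\mu^+(B)\ge c\,\frac{\si-s}{\si^2}\,I(\mu(B))\quad\text{for all Borel }B,
\qquad\text{and}\qquad
\CLS(\mu)\le \frac{C\si^4}{(\si-s)^2}.
\]
For $\si/2\le s<\si$ both bounds are optimal up to constants, already for $d=1$. In particular, no bound in terms of $s$ and $\si$ is possible when $\si\le s$.
\end{thm}

Conversely, by Herbst's argument \cite[Section 5.4]{BGL14}, any $\mu$ satisfies Assumption~\ref{a:gauss} with $s^2=\CLS(\mu)$. So along the forward process the two properties are equivalent up to added noise of the same scale. Combined with \cite[Lemma 5.1]{LLT23}, the theorem also extends the decomposition used there to concentrated pieces of arbitrary diameter.

\begin{thm}[Concentration implies a Poincar\'e inequality after moving little mass]\label{t:poin}
Suppose Assumption~\ref{a:weak} holds, and let $\si>0$ be arbitrary.
\begin{enumerate}
\item[(a)] There is a set $\Omega$, independent of $\si$, with $P(\Omega)\ge1-\ep$, such that $P'=P(\cdot\mid\Omega)$ satisfies
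\[
\CP(P'*\ga_\si)\le C\si^2e^{s^2/\si^2}.
\]
\item[(b)] There is a distribution $P''$ with $\TV(P,P'')\le2\ep$ such that
\[
\CP(P''*\ga_\si)\le\frac{C(\si^2+s^2)^2}{\ep\,\si^2}.
\]
\end{enumerate}
\end{thm}

Part (a) only deletes mass, as in \cite{LLT23}. Two atoms at distance about $s$ show that an exponential is then unavoidable. Part (b) also adds mass, and the dependence becomes polynomial.

Here too there is a converse. If $\mu$ is within total variation $\ep$ of a measure with Poincar\'e constant $K$, then by \cite{GM83} it satisfies Assumption~\ref{a:weak} at level $2\ep$ with $s=C\sqrt K\ln(1/\ep)$. Thus, in every dimension, concentration is the only obstruction to being close to a measure with a spectral gap, up to smoothing and polynomial factors.

For general bounded data the perturbation can be made explicit. For $0<\ep<1/2$, let $\alpha$ be independent of $(X,Z)$. It equals $0$ with probability $1-\ep$, equals $\pi/2$ with probability $\ep/2$, and is otherwise uniform on $[0,\pi/2]$. Define
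\begin{equation}\label{e:Q}
Q=\operatorname{Law}(X\cos\alpha+Z\sin\alpha).
\end{equation}
In words, a fraction $\ep$ of the samples is run through the forward process for a random time. Clearly $\TV(P,Q)\le\ep$. Let $Q_t$ be the forward marginals of $Q$, with densities $q_t$.

\begin{thm}[Bounded distributions are almost smooth and log-Sobolev]\label{t:reg}
Under Assumption~\ref{a:bd}, for all $t>0$,
\begin{gather*}
\sup_x\|\nb^2\ln q_t(x)\|\le\frac{K_t}{\si_t^2},\qquad K_t:=C\Big(R^2+\ln\frac1{\ep\si_t}\Big),\\
\CP(Q_t)\le\frac{6R^2}{\ep},\qquad
\CLS(Q_t)\le\frac{CR^2}{\ep}\Big(R^2+d\ln\frac1{\si_t}+\ln\frac1\ep\Big).
\end{gather*}
\end{thm}

For $P$ itself, \cite{LLT23} prove a uniform Hessian bound $R^2/\si_t^4$ and a high-probability bound of order $d/\si_t^2$. For $R=\sqrt d$, the theorem makes the latter uniform in $x$, up to an additive logarithm, at the cost of mass $\ep$. No other perturbation improves any of the three constants.

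\begin{thm}[Optimality]\label{t:lower}
Let $\delta=10^{-3}$ and let $d$ be large. There is a distribution $P$ on the sphere of radius $\sqrt d$ with the following property. If $e^{-d}\le\ep\le1/100$ and $Q$ is any distribution with $\TV(P,Q)\le\ep$, then
\[
\sup_{t\ge\delta,\;x}\si_t^2\|\nb^2\ln q_t(x)\|\ge cd,\qquad
\CP(Q_\delta)\ge\frac{cd}{\ep},\qquad
\CLS(Q_\delta)\ge\frac{cd^2}{\ep}.
\]
\end{thm}

Finally, given a vector field $\hat s$, consider Langevin Monte Carlo:
\begin{equation}\label{e:lmc}
z_0\sim\ga,\qquad z_{k+1}=z_k+h\,\hat s(z_k)+\sqrt{2h}\,\eta_k,\qquad \eta_k\sim\ga\text{ independent}.
\end{equation}

\begin{thm}[One score function suffices]\label{t:lmc}
Suppose Assumption~\ref{a:bd} holds, $0<\delta\le1$, and $Q$ is given by \eqref{e:Q}. Assume that
\[
\|\hat s-\nb\ln q_\delta\|_{L^2(Q_\delta)}\le\frac{c\,\ep^2}{R\sqrt{\ln(1/\ep)}}.
\]
Then for suitable $h$ and $N=\widetilde O\big(R^8d/(\delta^2\ep^5)\big)$, the law of $z_N$ is within total variation $3\ep$ of $P_\delta$.
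\end{thm}

Since $W_2(P_\delta,P)\le2R\sqrt\delta$, this is the same type of Wasserstein plus total variation guarantee as \cite[Theorem 2.1]{LLT23}. The required score is the minimizer of a denoising objective on samples from $P$. Indeed, $Q_\delta$ is the law of $Y=mX+\sqrt{1-m^2}\,Z$ with $m=m_\delta\cos\alpha$, and
\[
\nb\ln q_\delta(y)=-\E\big[Z/\sqrt{1-m^2}\;\big|\;Y=y\big].
\]
The estimator is never given the noise level.

\section{Proof overview}\label{s:overview}

To a set $B$ we attach the function $a(x)=\Phi^{-1}(\Pj(x+Z\in B))$, which is $1$-Lipschitz. This property is classical \cite{BL96}. We observe that both the mass of $B$ under $P*\ga$ and a lower bound on its boundary measure depend only on the law of $a(X)$. Theorems~\ref{t:lsi} and~\ref{t:poin}(a) thereby become one-dimensional estimates (Section~\ref{s:red}).

For Theorem~\ref{t:poin}(b) we must choose added mass that works for all test functions at once (Section~\ref{s:move}). By duality it is enough to treat a finite family of test functions, and we replace the family by a random Gaussian combination. This follows the rounding arguments relating vertex expansion to reweighted eigenvalues of graphs \cite{BHT00,LRV13,KLT22,JPV22}. Those arguments lose the logarithm of the degree, which in our setting is unbounded. Lemma~\ref{l:sup} uses the smoothing to replace this loss by $s^2/\si^2$.

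Theorem~\ref{t:reg} is proved in Section~\ref{s:reg}. As in tempering \cite{GLR18,QR24}, the random noise level connects each data point to a common Gaussian. It also bounds the posterior moments that enter the Hessian. Section~\ref{s:lmc} deduces Theorem~\ref{t:lmc}, and Appendix~\ref{s:lower} contains the lower bounds.

\subsection*{Notation and definitions}

Let $\Phi$ and $\ph$ be the standard normal distribution function and density, and let $I=\ph\circ\Phi^{-1}$. We have $I(v)=I(1-v)$ and $I(v)\le Cv\sqrt{\ln(e/v)}$. We write $Gf(x)=\E f(x+Z)$ and $\mu^+(B)=\liminf_{r\downarrow0}(\mu(B^r)-\mu(B))/r$.

Test functions are bounded, smooth and Lipschitz. The constants $\CP(\mu)$ and $\CLS(\mu)$ are the least ones for which all test functions satisfy
\[
\Var_\mu f\le\CP\int|\nb f|^2d\mu,\qquad \Ent_\mu f^2\le2\CLS\int|\nb f|^2d\mu.
\]
We use the following standard facts; see \cite{BGL14,Led94}.
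\begin{itemize}
\item[(F1)] $\ga(B^r)\ge\Phi(\Phi^{-1}(\ga(B))+r)$, and $\CP(\ga)=\CLS(\ga)=1$.
\item[(F2)] If $\mu^+(B)\ge\kappa\min\{\mu(B),1-\mu(B)\}$ for all $B$, then $\CP(\mu)\le4/\kappa^2$. If $\mu^+(B)\ge\kappa I(\mu(B))$ for all $B$, then $\CLS(\mu)\le C/\kappa^2$.
\item[(F3)] If $\Ent_\mu f^2\le A\int|\nb f|^2d\mu+D\int f^2d\mu$ for all $f$, then $2\CLS(\mu)\le A+(D+2)\CP(\mu)$ (Rothaus).
\end{itemize}
By scaling, we take $\si=1$ in Sections~\ref{s:red} and~\ref{s:move}.

\section{Reducing isoperimetry to one dimension}\label{s:red}

\begin{lem}\label{l:red}
Let $P$ be arbitrary, $\mu=P*\ga$, and $0<\mu(B)<1$. There is a $1$-Lipschitz $a:\R^d\to\R$ such that
\[
\mu(B)=\E\,\Phi(a(X)),\qquad \mu^+(B)\ge\E\,\ph(a(X)).
\]
\end{lem}
\begin{proof}
Put $a(x)=\Phi^{-1}(\Pj(x+Z\in B))$. This is finite because $\mu$ and every $N(x,I_d)$ are equivalent to Lebesgue measure. By the Neyman--Pearson lemma, among sets of given $N(x,I_d)$-measure, a half-space has the largest $N(x',I_d)$-measure. Hence $\Phi(a(x'))\le\Phi(a(x)+|x-x'|)$, so $a$ is $1$-Lipschitz.

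The formula for $\mu(B)$ is immediate. Applying (F1) conditionally on $X$ gives $\mu(B^r)\ge\E\,\Phi(a(X)+r)$. Subtract $\mu(B)$, divide by $r$, and use Fatou's lemma.
\end{proof}

\begin{lem}\label{l:1d}
Let $Y$ be a real random variable with $\E e^{\lambda(Y-\E Y)}\le e^{\lambda^2s^2/2}$ for all $\lambda$, where $0<s<1$. Then
\[
\E\ph(Y)\ge c(1-s)\,I(\E\Phi(Y)).
\]
\end{lem}
\begin{proof}
Write $F=\E\Phi(Y)$ and $J=\E\ph(Y)$. Neither $J$ nor $I(F)$ changes when $Y$ is replaced by $-Y$, so we may assume $\E Y=-b\le0$. We have $\Var Y\le1$, and both $\ln\ph$ and $\ln\Phi$ have second derivative at least $-1$. Jensen's inequality and a second-order expansion at $-b$ therefore give
\begin{equation}\label{e:jensen}
J\ge e^{\E\ln\ph(Y)}\ge e^{-1/2}\ph(b),\qquad F\ge e^{\E\ln\Phi(Y)}\ge e^{-1/2}\Phi(-b).
\end{equation}
If $b\le1$, then $J\ge c$ and we are done, since $I\le1$.

Suppose $b>1$, and set $\theta=(1-s)/2$. Then $(1-\theta)/s\ge1+\theta$. By the subgaussian tail bound and \eqref{e:jensen},
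\[
\Pj(Y>-\theta b)\le\exp\Big(-\frac{(1-\theta)^2b^2}{2s^2}\Big)\le e^{-b^2/2}e^{-\theta b^2}\le\frac{CJ}{\theta b}.
\]
For $y\le-\theta b$ we have $\Phi(y)\le\ph(y)/(\theta b)$. Splitting the expectation defining $F$ at $-\theta b$ gives $F\le CJ/(\theta b)$. The second bound in \eqref{e:jensen} gives $\ln(e/F)\le Cb^2$. Hence $I(F)\le CFb\le CJ/\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lsi}]
Apply Lemma~\ref{l:1d} to $Y=a(X)$, with $a$ from Lemma~\ref{l:red}. This gives $\mu^+(B)\ge c(1-s)I(\mu(B))$, and (F2) gives the bound on $\CLS$. Optimality is shown in Lemma~\ref{l:twopoint}.
\end{proof}

\section{The effect of moving a small amount of mass}\label{s:move}

\subsection{Deleting mass}

Assumption~\ref{a:weak} says nothing about sets of mass below $\ep$. We first remove the small sets that do not expand, as in the usual pruning argument for expander graphs.

\begin{lem}\label{l:trim}
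Under Assumption~\ref{a:weak} there is a Borel set $\Omega$ with $P(\Omega)\ge1-\ep$ such that $P'=P(\cdot\mid\Omega)$ satisfies
\begin{equation}\label{e:expand}
P'(A^s)\ge\tfrac32P'(A)\qquad\text{whenever }P'(A)\le\tfrac12.
\end{equation}
\end{lem}
\begin{proof}
Let $\mathcal B$ be the family of Borel sets with $P(A)\le0.6$ and $P(A^s)\le\frac32P(A)$. Each member has $P(A^s)\le0.9<1-\ep$, and hence $P(A)<\ep$. The family contains $\emptyset$ and is closed under increasing countable unions.

Starting from $A_1=\emptyset$, choose $A_{n+1}\in\mathcal B$ containing $A_n$, with mass within $1/n$ of the supremum over all such choices. Then $A_*=\bigcup_nA_n$ belongs to $\mathcal B$, and no member containing $A_*$ has larger mass. Put $\Omega=\R^d\setminus A_*$.

It suffices to check \eqref{e:expand} for $A\subset\Omega$ with $0<P(A)\le\frac12$. The set $A\cup A_*$ has mass at most $0.6$ and is not in $\mathcal B$, so
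\[
P(A^s\cup A_*^s)>\tfrac32P(A)+\tfrac32P(A_*)\ge\tfrac32P(A)+P(A_*^s).
\]
Thus $A^s\setminus A_*^s$, which is a subset of $A^s\cap\Omega$, has $P$-mass greater than $\frac32P(A)$.
\end{proof}

For the rest of this section, $X\sim P'$.

\begin{proof}[Proof of Theorem~\ref{t:poin}(a)]
Let $a$ be $1$-Lipschitz, $Y=a(X)$ and $J=\E\ph(Y)$. By Lemma~\ref{l:red} and (F2), it suffices to prove that
\[
\min\{\E\Phi(Y),\E\Phi(-Y)\}\le Ce^{s^2/2}J.
\]
By symmetry we may assume $\Pj(Y>0)\le\frac12$. Since $\{a>0\}^s\subset\{a>-s\}$, inequality \eqref{e:expand} gives
\[
\Pj(Y>0)\le2\,\Pj(-s<Y\le0)\le 2J/\ph(s).
\]
Also $\Phi(y)\le C\ph(y)$ for $y\le0$. Therefore $\E\Phi(Y)\le2J/\ph(s)+CJ$.
\end{proof}

\subsection{Adding mass}

The next lemma is the functional form of vertex expansion; compare \cite{BHT00}.

\begin{lem}\label{l:osc}
For every bounded Lipschitz $h$,
\[
\Var_{P'}h\le40\,\E\sup_{|v|\le s}|h(X+v)-h(X)|^2.
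\]
\end{lem}
\begin{proof}
Let $M$ be a median of $h(X)$. Put $u=(h-M)_+$ and $u^*(x)=\sup_{|v|\le s}u(x+v)$. For $\tau\ge0$, the set $\{u>\tau\}$ has mass at most $\frac12$, and its $s$-neighborhood lies in $\{u^*>\tau\}$. Integrating \eqref{e:expand} against $2\tau\,d\tau$ gives $\|u^*\|_2^2\ge\frac32\|u\|_2^2$ in $L^2(P')$. Hence
\[
\|u\|_2^2\le(\sqrt{3/2}-1)^{-2}\|u^*-u\|_2^2\le20\,\E\sup_{|v|\le s}|h(X+v)-h(X)|^2.
\]
Add the same bound for $(M-h)_+$.
\end{proof}

The key estimate exchanges a Gaussian average with a supremum over a ball, at a cost independent of the dimension.

\begin{lem}\label{l:sup}
Let $f_1,\dots,f_k$ be test functions and $w=\sum_i|\nb f_i|^2$. Let $f_g=\sum_ig_if_i$ with $g\sim N(0,I_k)$. For every $x$,
\[
\E_g\sup_{|v|\le s}G(|\nb f_g|^2)(x+v)\le C(1+s^2)\sup_{|v|\le s+1}Gw(x+v).
\]
\end{lem}
\begin{proof}
We may take $x=0$. Let $\xi_g(z)=|\nb f_g(z)|^2/w(z)$, with $\xi_g(z)=0$ where $w(z)=0$. Diagonalize the Gram matrix of the vectors $\nb f_i(z)$. This shows that where $w(z)>0$, the variable $\xi_g(z)$ is a convex combination of squares of standard Gaussians. By convexity, $\E_ge^{\xi_g(z)/4}\le\sqrt2$ for every $z$.

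Let $L_v(z)=e^{\langle v,z\rangle-|v|^2/2}$. Young's inequality $Ly\le L\ln L+e^y$, with $y=\xi_g/4$, gives
\[
G(|\nb f_g|^2)(v)=\int w\,\xi_gL_v\,d\ga\le4\int wL_v\ln L_v\,d\ga+4\int we^{\xi_g/4}\,d\ga.
\]
The last term does not depend on $v$, and its mean over $g$ is at most $4\sqrt2\,Gw(0)$.

The other term does not depend on $g$, and it vanishes for $v=0$. For $0<|v|\le s$ put $e=v/|v|$, so that $\langle v,Z\rangle\le s\exp\langle e,Z\rangle$. Then
\[
\int wL_v\ln L_v\,d\ga=\E\Big[w(v+Z)\Big(\frac{|v|^2}2+\langle v,Z\rangle\Big)\Big]\le\frac{s^2}2\,Gw(v)+2s\,Gw(v+e).
\]
Here we used $\E[w(v+Z)\exp\langle e,Z\rangle]=\exp(1/2)\,Gw(v+e)$. Combining the two bounds proves the lemma.
\end{proof}

\begin{lem}\label{l:minimax}
There is a random vector $V$ with $|V|\le s+1$, jointly distributed with $X\sim P'$, such that every test function satisfies
\begin{equation}\label{e:mm}
\Var_{P'}(Gf)\le K\,\E\,G(|\nb f|^2)(X+V),\qquad K=Cs^2(1+s^2).
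\end{equation}
\end{lem}
\begin{proof}
Take $f_1,\dots,f_k$, $w$ and $f_g$ as in Lemma~\ref{l:sup}. We have $|\nb Gf_g|^2\le G(|\nb f_g|^2)$. So Lemma~\ref{l:osc}, the mean value theorem and Lemma~\ref{l:sup} give
\begin{align}
\sum_i\Var_{P'}(Gf_i)=\E_g\Var_{P'}(Gf_g)
&\le40s^2\,\E\,\E_g\sup_{|v|\le s}G(|\nb f_g|^2)(X+v)\nonumber\\
&\le K\,\E\sup_{|v|\le s+1}Gw(X+v).\label{e:family}
\end{align}

Let $\Pi$ be the set of laws of $(X,V)$ with $X\sim P'$ and $|V|\le s+1$. It is convex and weakly compact. For a test function $f$, define
\[
\Lambda_f(\pi)=K\int G(|\nb f|^2)(x+v)\,d\pi(x,v)-\Var_{P'}(Gf).
\]
This is a continuous affine function on $\Pi$. Because $Gw$ is uniformly continuous, we can approach the supremum in \eqref{e:family} by choosing $V$ from a finite net, as a measurable function of $X$.

For any probability vector $\lambda$, apply \eqref{e:family} to the functions $\sqrt{\lambda_i}f_i$. This yields $\max_{\pi\in\Pi}\sum_i\lambda_i\Lambda_{f_i}(\pi)\ge0$. By the minimax theorem \cite{Sio58}, a single $\pi\in\Pi$ has $\Lambda_{f_i}(\pi)\ge0$ for all $i$. The closed sets $\{\Lambda_f\ge0\}$ therefore have the finite intersection property. By compactness they have a common point.
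\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:poin}(b)]
Take $(X,V)$ from Lemma~\ref{l:minimax}. Let $U$ be independent of them. It equals $0$ with probability $1-\ep$, equals $1$ with probability $\ep/2$, and is otherwise uniform on $[0,1]$. Let $P''$ be the law of $X+UV$. Then $\TV(P,P'')\le2\ep$.

Fix a test function $f$. Write $H=G(|\nb f|^2)$ and $\mathcal E=\int|\nb f|^2d(P''*\ga)=\E H(X+UV)$. By the choice of $U$,
\begin{equation}\label{e:dom}
\E H(X+V)\le\frac{2\mathcal E}{\ep},\qquad \E\int_0^1H(X+uV)\,du\le\frac{2\mathcal E}{\ep}.
\end{equation}
Conditioning on $X+UV$ and using $\CP(\ga)=1$,
\[
\Var_{P''*\ga}f\le\mathcal E+\Var_{P''}(Gf)\le\mathcal E+2\Var_{P'}(Gf)+2\,\E|Gf(X+UV)-Gf(X)|^2.
\]
By \eqref{e:mm} and \eqref{e:dom}, $\Var_{P'}(Gf)\le2K\mathcal E/\ep$. The last difference vanishes when $U=0$. Otherwise its square is at most $(s+1)^2\int_0^1H(X+uV)\,du$. By \eqref{e:dom}, its mean square is therefore at most $2(s+1)^2\mathcal E$. Altogether,
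\[
\CP(P''*\ga)\le1+4K/\ep+4(s+1)^2\le C(1+s^2)^2/\ep.\qedhere
\]
\end{proof}

\section{Randomizing the noise level}\label{s:reg}

We now prove Theorem~\ref{t:reg}, one bound at a time. Again $X\sim P$. Fix $t>0$ and write $q=q_t$. We also write $\ga$ for the standard Gaussian density.

Given $(\alpha,X)$, a sample from $Q_t$ has law $N(mX,vI_d)$, where $m=m_t\cos\alpha$ and $v=1-m^2\in[\si_t^2,1]$. Completing the square shows that the density of this law with respect to $\ga$ is
\[
\ell(\alpha,X,x)=v^{-d/2}\exp\Big(\frac{|X|^2-T}{2}\Big),\qquad T=\frac{|X-mx|^2}{v}.
\]
Thus $q/\ga=\E\ell$. Since $\ell=1$ when $\alpha=\pi/2$, we have
\begin{equation}\label{e:floor}
q\ge\tfrac\ep2\,\ga.
\end{equation}
Let $\E_x[\,\cdot\,]=\E[\,\cdot\;\ell\,]/\E\ell$ denote expectation under the posterior of $(\alpha,X)$ given $x$.

\begin{lem}\label{l:hess}
For all $x$, both $\|\nb^2\ln q(x)\|$ and $|\nb\ln(q/\ga)(x)|^2$ are at most $K_t/\si_t^2$.
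\end{lem}
\begin{proof}
Differentiating gives
\[
\nb\ln(q/\ga)=\E_x\nb\ln\ell,\qquad \nb^2\ln q=\Cov_x(\nb\ln\ell)-\E_x[1/v]\,I_d.
\]
Also $|\nb\ln\ell|^2=m^2T/v\le T/\si_t^2$. It therefore suffices to show that $\E_xT\le K_t$. We claim that for all $\alpha,X,x$,
\begin{equation}\label{e:claim}
\ell(\alpha,X,x)\,e^{T/8}\le\frac{e^{CR^2}}{\ep\si_t^2}\;\E_{\alpha'}\,\ell(\alpha',X,x),
\end{equation}
where $\alpha'$ has the law of $\alpha$. Averaging \eqref{e:claim} gives $\E_xe^{T/8}\le e^{CR^2}/(\ep\si_t^2)$, and Jensen's inequality then finishes the proof.

If $v\ge1/16$, the left side of \eqref{e:claim} is at most $4^de^{R^2/2}$, while $\E_{\alpha'}\ell\ge\ep/2$. The claim follows because $d\le R^2$.

If $v<1/16$, consider the angles $\alpha'$ for which $v'\in[2v,3v]$. Primes denote quantities evaluated at $\alpha'$. The map $\alpha'\mapsto v'$ is $1$-Lipschitz and has range $[\si_t^2,1]$, so these angles have probability at least $\ep v/\pi\ge\ep\si_t^2/\pi$. For each of them, $0\le1-m'/m\le(v'-v)/m^2\le3v$ and
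\[
X-m'x=\frac{m'}m(X-mx)+\Big(1-\frac{m'}m\Big)X.
\]
Using $|y+z|^2\le\frac32|y|^2+3|z|^2$, we obtain $T'\le\frac34T+\frac{27}2vR^2\le\frac34T+R^2$. Hence
\[
\ell(\alpha',X,x)\ge3^{-d/2}e^{-R^2/2}\,\ell(\alpha,X,x)\,e^{T/8},
\]
which proves \eqref{e:claim}.
\end{proof}

\begin{lem}\label{l:cp}
$\CP(Q_t)\le6R^2/\ep$.
\end{lem}
\begin{proof}
The standard convolution inequality gives $\CP(Q_t)\le m_t^2\CP(Q)+\si_t^2$, so it suffices to treat $Q$. Let $Y_\beta=X\cos\beta+Z\sin\beta$, $u(\beta,X)=\E_Zf(Y_\beta)$ and $\mathcal E=\int|\nb f|^2dQ$. The Gaussian Poincar\'e inequality gives $\Var_Qf\le\mathcal E+\Var u(\alpha,X)$.

We have $\E_Z|\partial_\beta Y_\beta|^2=|X|^2\sin^2\beta+d\cos^2\beta\le R^2$. By Cauchy--Schwarz, $|\partial_\beta u|^2\le R^2\,\E_Z|\nb f(Y_\beta)|^2$. The value $u(\pi/2,X)$ does not depend on $X$, so
\[
\Var u(\alpha,X)\le\E|u(\alpha,X)-u(\pi/2,X)|^2\le\frac\pi2R^2\int_0^{\pi/2}\E|\nb f(Y_\beta)|^2d\beta\le\frac{\pi^2R^2}{2\ep}\,\mathcal E.\qedhere
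\]
\end{proof}

\begin{lem}\label{l:defect}
Let $D=C(R^2+d\ln(1/\si_t)+\ln(1/\ep))$. Every test function satisfies
\[
\Ent_{Q_t}f^2\le C\int|\nb f|^2dQ_t+D\int f^2dQ_t.
\]
\end{lem}
\begin{proof}
By truncation and scaling, we may assume that $f$ has compact support and that $\rho=f^2q$ is a probability density. Put $J=\E_\rho|\nb\ln(\rho/q)|^2=4\int|\nb f|^2dQ_t$.

We first bound the second moment of $\rho$. Let $\psi(x)=(1-R/|x|)_+x$, so that $\operatorname{div}\psi\le d$. Since $-\nb\ln q(x)=\E_x[(x-mX)/v]$, $|mX|\le R$ and $v\le1$, we have $\langle\psi,-\nb\ln q\rangle\ge|\psi|^2$. Integration by parts gives
\[
\E_\rho|\psi|^2\le\E_\rho\langle\psi,\nb\ln(\rho/q)\rangle+\E_\rho\operatorname{div}\psi\le\tfrac12\E_\rho|\psi|^2+\tfrac12J+d.
\]
As $|x|\le R+|\psi(x)|$, it follows that $\E_\rho|x|^2\le2J+6R^2$.

The log-Sobolev inequality for $N(0,\si_t^2I_d)$ can be written as
\[
\int\rho\ln\rho\le\frac{\si_t^2}2\,\E_\rho|\nb\ln\rho|^2-\frac d2\ln(2\pi\si_t^2)-d.
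\]
By Lemma~\ref{l:hess}, $\E_\rho|\nb\ln\rho|^2\le3J+3K_t/\si_t^2+3\E_\rho|x|^2$. Together with \eqref{e:floor}, this gives
\[
\KL(\rho\|q)\le\KL(\rho\|\ga)+\ln\frac2\ep\le\frac32J+\frac32K_t+2\E_\rho|x|^2+d\ln\frac1{\si_t}+\ln\frac2\ep\le CJ+D.\qedhere
\]
\end{proof}

Theorem~\ref{t:reg} follows from Lemmas~\ref{l:hess}--\ref{l:defect} and (F3).

\section{Guarantees under one $L^2$-accurate score estimate}\label{s:lmc}

The point of this section is that the standard Gaussian is a warm start for $Q_\delta$. The rest is the Girsanov comparison of \cite{CCL+23}.

\begin{proof}[Proof of Theorem~\ref{t:lmc}]
Write $q=q_\delta$ and $L=K_\delta/\si_\delta^2=\widetilde O(R^2/\delta)$, and let $\ep_{\rm sc}$ be the $L^2(Q_\delta)$ error of $\hat s$. Consider the Langevin diffusion
\[
dx_u=\nb\ln q(x_u)\,du+\sqrt2\,dw_u,\qquad x_0\sim\ga,
\]
up to time $S=(3R^2/\ep)\ln(2/\ep^3)$. By \eqref{e:floor}, its path law is at most $2/\ep$ times the path law of the stationary diffusion. In particular $\chi^2(\ga\|Q_\delta)\le2/\ep$. Lemma~\ref{l:cp} then gives
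\[
\chi^2(\operatorname{Law}(x_S)\|Q_\delta)\le\frac2\ep\,e^{-2S/\CP(Q_\delta)}\le\ep^2.
\]

For the stationary diffusion, $\E|x_{u+r}-x_u|^2\le2dr$. This is the spectral bound $1-e^{-\lambda r}\le\lambda r$ applied to each coordinate function, whose Dirichlet energy is $1$. Let $h=S/N$. Girsanov's theorem on each step, followed by the comparison with the stationary path law, gives
\begin{align*}
\KL(\operatorname{Law}(x_S)\|\operatorname{Law}(z_N))
&\le\frac14\sum_{k=0}^{N-1}\int_{kh}^{(k+1)h}\E|\nb\ln q(x_u)-\hat s(x_{kh})|^2du\\
&\le\frac S\ep\big(\ep_{\rm sc}^2+2L^2dh\big).
\end{align*}
The hypothesis ensures that $\ep_{\rm sc}^2\le\ep^3/S$. Take $N=\lceil2L^2dS^2/\ep^3\rceil$, so that the right side is at most $2\ep^2$. Pinsker's inequality, the $\chi^2$ bound and $\TV(Q_\delta,P_\delta)\le\ep$ complete the proof.
\end{proof}

\begin{thebibliography}{CCDR26}\small
\bibitem[BGL14]{BGL14} D. Bakry, I. Gentil, M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
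\bibitem[BL96]{BL96} D. Bakry, M. Ledoux. L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.}, 1996.
\bibitem[BGMZ18]{BGMZ18} J.-B. Bardet, N. Gozlan, F. Malrieu, P.-A. Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures. \emph{Bernoulli}, 2018.
\bibitem[BDDD24]{BDDD24} J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. \emph{ICLR}, 2024.
\bibitem[BJPR22]{BJPR22} A. Block, Z. Jia, Y. Polyanskiy, A. Rakhlin. Rate of convergence of the smoothed empirical Wasserstein distance. Preprint, 2022.
\bibitem[BHT00]{BHT00} S. Bobkov, C. Houdr\'e, P. Tetali. $\lambda_\infty$, vertex isoperimetry and concentration. \emph{Combinatorica}, 2000.
\bibitem[CCDR26]{CCDR26} F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
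\bibitem[CCN21]{CCN21} H.-B. Chen, S. Chewi, J. Niles-Weed. Dimension-free log-Sobolev inequalities for mixture distributions. \emph{J. Funct. Anal.}, 2021.
\bibitem[CCL+23]{CCL+23} S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. \emph{ICLR}, 2023.
\bibitem[GJ26]{GJ26} Y. Gao, Y. Jiao. Distribution-free regularity bounds for diffusion models. arXiv:2612.37978.
\bibitem[GLR18]{GLR18} R. Ge, H. Lee, A. Risteski. Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. \emph{NeurIPS}, 2018.
\bibitem[GRS11]{GRS11} N. Gozlan, C. Roberto, P.-M. Samson. From concentration to logarithmic Sobolev and Poincar\'e inequalities. \emph{J. Funct. Anal.}, 2011.
\bibitem[GM83]{GM83} M. Gromov, V. Milman. A topological application of the isoperimetric inequality. \emph{Amer. J. Math.}, 1983.
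\bibitem[JPV22]{JPV22} V. Jain, H. T. Pham, T.-D. Vuong. Dimension reduction for maximum matchings and the fastest mixing Markov chain. Preprint, 2022.
\bibitem[KPCS26]{KPCS26} Z. Kadkhodaie, A.-A. Pooladian, S. Chewi, E. Simoncelli. Blind denoising diffusion models and the blessings of dimensionality. arXiv:2602.09639.
\bibitem[KS98]{KS98} M. Kearns, L. Saul. Large deviation methods for approximate probabilistic inference. \emph{UAI}, 1998.
\bibitem[KLT22]{KLT22} T. C. Kwok, L. C. Lau, K. C. Tung. Cheeger inequalities for vertex expansion and reweighted eigenvalues. \emph{FOCS}, 2022.
\bibitem[Led94]{Led94} M. Ledoux. A simple analytic proof of an inequality by P. Buser. \emph{Proc. Amer. Math. Soc.}, 1994.
\bibitem[Led11]{Led11} M. Ledoux. From concentration to isoperimetry: semigroup proofs. \emph{Contemp. Math.} 545, 2011.
\bibitem[LLT22]{LLT22} H. Lee, J. Lu, Y. Tan. Convergence for score-based generative modeling with polynomial complexity. \emph{NeurIPS}, 2022.
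\bibitem[LLT23]{LLT23} H. Lee, J. Lu, Y. Tan. Convergence of score-based generative modeling for general data distributions. \emph{ALT}, 2023. Numbering follows the arXiv version.
\bibitem[LRV13]{LRV13} A. Louis, P. Raghavendra, S. Vempala. The complexity of approximating vertex expansion. \emph{FOCS}, 2013.
\bibitem[Mil09]{Mil09} E. Milman. On the role of convexity in isoperimetry, spectral gap and concentration. \emph{Invent. Math.}, 2009.
\bibitem[Mil10]{Mil10} E. Milman. Isoperimetric and concentration inequalities: equivalence under curvature lower bound. \emph{Duke Math. J.}, 2010.
\bibitem[QR24]{QR24} Y. Qin, A. Risteski. Fit like you sample: sample-efficient generalized score matching from fast mixing diffusions. \emph{COLT}, 2024.
\bibitem[Sio58]{Sio58} M. Sion. On general minimax theorems. \emph{Pacific J. Math.}, 1958.
\bibitem[WW16]{WW16} F.-Y. Wang, J. Wang. Functional inequalities for convolution probability measures. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2016.
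\bibitem[XP26]{XP26} Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.
\bibitem[Zim13]{Zim13} D. Zimmermann. Logarithmic Sobolev inequalities for mollified compactly supported measures. \emph{J. Funct. Anal.}, 2013.
\end{thebibliography}

\appendix
\section{Lower bounds}\label{s:lower}

We use the following consequence of Jensen's inequality. If $f$ vanishes outside a set $B$, then
\begin{equation}\label{e:ent}
\Ent_\mu f^2\ge\ln\frac1{\mu(B)}\int f^2d\mu.
\end{equation}
The measures below have densities, so Lipschitz test functions are allowed. The first example is of the type used in \cite{BJPR22}. By (F2), it shows that both bounds in Theorem~\ref{t:lsi} are optimal.

\begin{lem}\label{l:twopoint}
For $\frac12\le s<1$ there is a distribution $P$ on $\R$ that satisfies Assumption~\ref{a:gauss} and has $\CLS(P*\ga)\ge c/(1-s)^2$.
\end{lem}
\begin{proof}
For large $r$, let $P$ have mass $p$ at $r$ and mass $1-p$ at $0$, where $\ln\frac{1-p}p=\frac{r^2}{2s^2}$. By \cite{KS98}, a Bernoulli$(p)$ variable is subgaussian with variance parameter $(1-2p)/(2\ln\frac{1-p}p)\le s^2/r^2$. Hence Assumption~\ref{a:gauss} holds.

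Put $\beta=r(1-s^2)/(2s^2)$, and take $r$ large enough that $\beta\ge1$. The two components of $\mu=P*\ga$ have equal density at $r+\beta$. So on $B=[r+\beta,\infty)$, the density of $\mu$ lies between $p\ph(x-r)$ and $2p\ph(x-r)$. In particular $\ln(1/\mu(B))\ge cr^2$.

Let $f(x)=\min\{1,\beta(x-r-\beta)_+\}$. Then
\[
\int|f'|^2d\mu\le\beta^2\mu(B),\qquad \int f^2d\mu\ge p\,\Phi(-\beta-1/\beta)\ge c\,\mu(B).
\]
By \eqref{e:ent}, $\CLS(\mu)\ge cr^2/\beta^2\ge c/(1-s)^2$.
\end{proof}

Codes are a known source of large Hessians \cite{XP26,GJ26}. We need the obstruction to survive an arbitrary perturbation.

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Greedy packing gives points $y_1,\dots,y_n$ of norm $\sqrt d$, with $n\ge e^{d/10}$ even and $\langle y_i,y_j\rangle\le d/2$ for $i\ne j$. Let $P$ be uniform on these points.

\emph{Poincar\'e and log-Sobolev constants.} Let $B_i$ and $B_i'$ be the balls around $m_\delta y_i$ of radii $0.1\sqrt d$ and $0.4\sqrt d$. The balls $B_i'$ are disjoint, and Gaussian concentration gives $P_\delta(B_i)\ge(1-e^{-d})/n$. Thus $\mu=Q_\delta$ has mass at most $2\ep$ outside $\bigcup_iB_i$.

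Choose $C/\sqrt d$-Lipschitz functions $f_i$ equal to $1$ on $B_i$ and to $0$ outside $B_i'$. Then
\[
\sum_i\int|\nb f_i|^2d\mu\le C\ep/d.
\]
The function $\sum_{i\le n/2}f_i$ has variance at least $1/5$, which gives $\CP(\mu)\ge cd/\ep$.

At least $3n/4$ indices satisfy $\mu(B_i')\le4/n$, and the corresponding balls $B_i$ have total $\mu$-mass at least $1/2$. By \eqref{e:ent}, $\sum_i\Ent_\mu f_i^2\ge\frac12\ln(n/4)$. Hence $\CLS(\mu)\ge cd^2/\ep$.

\emph{Hessian.} Let $(X_t)$ be the forward Ornstein--Uhlenbeck process with $X_0\sim Q$, and define
\[
M_t=\max_i\Pj(X_0=y_i\mid X_t),\qquad O_t=\Pj(X_0\notin\{y_1,\dots,y_n\}\mid X_t).
\]
Both have continuous paths for $t>0$. The mean $\E M_t$ is the best success probability of guessing $X_0$ by one of the $y_i$. It changes by at most $\ep$ when $Q$ is replaced by $P$.

Nearest-neighbor decoding gives $\E M_\delta\ge1-2\ep$. Under $P$, the mutual information between $X_0$ and $X_t$ is at most $m_t^2d/(2\si_t^2)$. So Fano's inequality gives $\E M_\tau\le0.02$ for a large universal constant $\tau$. Finally, $O_t$ is a reverse martingale with mean at most $\ep$. By the inequalities of Markov and Doob, with probability at least $1-8\ep-0.04>0$ we have
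\[
M_\delta>\tfrac12,\qquad M_\tau<\tfrac12,\qquad \sup_{\delta\le t\le\tau}O_t\le\tfrac14.
\]
By continuity, there are $t\in[\delta,\tau]$ and $x$ for which the posterior of $X_0$ given $X_t=x$ has mass $\frac12$ at some $y_i$ and mass at least $\frac14$ on the other $y_j$. Its variance in the direction of $y_i$ is then at least $\frac12\cdot\frac14\cdot\frac d4$. Since
\[
\si_t^2\,\nb^2\ln q_t(x)=\frac{m_t^2}{\si_t^2}\Cov(X_0\mid X_t=x)-I_d,
\]
we conclude that $\si_t^2\|\nb^2\ln q_t(x)\|\ge m_\tau^2d/32-1\ge cd$.
\end{proof}

\end{document}
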